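\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\NSM}{\mathcal{N}_{\mathrm{SM}}}
\newcommand{\NSR}{\mathcal{N}_{\mathrm{SR}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hu}{\widehat u}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\title{Sharp entry times for proximal point methods\\ under local submonotonicity and subregularity}
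\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If a maximal monotone operator is strongly submonotone or metrically subregular in a ball around the limit of a proximal point method, then convergence is linear once the iterates enter that ball. For a fixed preconditioner, we determine up to absolute constants how long the entry can take. Let $\mu\ge1$ be the modulus of regularity relative to the preconditioner, and let the initial distance to the limit be at most $\rho\ge2$ times the radius of the ball. Over all dimensions, the worst-case entry time is of order $\min\{\mu\rho^3,\mu^{4/3}\rho^2\}$ under strong submonotonicity, and of order $\mu^{4/3}\rho^2+\mu^2\log\rho$ under subregularity. The usual argument gives the upper bound $\mu^2\rho^2$. Our main example is built from a smoothed fractional Brownian helix of Hurst index $1/3$. The bound for subregularity is also attained by primal-dual proximal splitting on polyhedral problems, for each $\theta=\sqrt{\tau\sigma}\norm K\in(0,1)$ and $\mu\ge2/\theta$, with a constant depending on $\theta$.
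\end{abstract}

\section{Introduction}

How long does one have to wait for local linear convergence to begin? Let $H:U\rightrightarrows U$ be maximal monotone on a real Hilbert space, with $S:=H^{-1}(0)\ne\emptyset$. Let $M$ be a bounded, self-adjoint, positive and boundedly invertible operator. The iterates of the preconditioned proximal point method
\begin{equation}\label{eq:pp}\tag{PP}
 0\in H(u^{k+1})+M(u^{k+1}-u^k)
\end{equation}
converge weakly to some $\hu\in S$ \cite{rockafellar}. Valkonen \cite{valkonen} develops two ways of deriving a rate from the behaviour of $H$ near a root. In their non-partial form, on the ball $\UU:=\{u\mid\norm{u-\hu}_M\le\eps\}$, they are \emph{strong submonotonicity},
\begin{equation}\label{eq:sm}\tag{SM}
 \mu\ip{w}{u-u^*}\ge\dist_M^2(u,S)\qquad(u\in\UU,\ w\in H(u),\ u^*\in S),
\end{equation}
and \emph{metric subregularity},
\begin{equation}\label{eq:sr}\tag{SR}
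 \mu\norm{w}_{M^{-1}}\ge\dist_M(u,S)\qquad(u\in\UU,\ w\in H(u)).
\end{equation}
In the terminology of \cite{valkonen}, these are $(\mu I,M)$-strong submonotonicity and $(\mu^2M^{-1},M)$-subregularity at $(\hu,0)$. The first implies the second, and neither requires the root to be unique. For the basic method with step length $\tau$ and submonotonicity factor $\gamma$, we have $\mu=1/(\gamma\tau)$.

Either condition gives a linear rate from the \emph{entry time}
\[
 N:=\min\{k\ge0\mid u^k\in\UU\}
\]
onwards. In \cite{valkonen}, local results are made global by observing that $N$ is finite in finite dimensions. We ask how far this can be turned into an estimate. For $\mu\ge1$ and $\rho\ge2$, let $\NSM(\mu,\rho)$ be the supremum of $N$ over all $U,H,M,u^0,\eps$ such that \eqref{eq:sm} holds and
\begin{equation}\label{eq:init}
 \norm{u^0-\hu}_M\le\rho\eps .
\end{equation}
Define $\NSR(\mu,\rho)$ in the same way from \eqref{eq:sr}. We prove that, up to absolute constants,
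\begin{equation}\label{eq:main}
 \NSM(\mu,\rho)\asymp\min\{\mu\rho^3,\ \mu^{4/3}\rho^2\}
 \quad\text{and}\quad
 \NSR(\mu,\rho)\asymp\mu^{4/3}\rho^2+\mu^2\log\rho .
\end{equation}
In more detail, our \textbf{contributions} are the following.
\begin{itemize}[label={--},nosep]
\item Section~\ref{sec:upper} proves the upper bounds in \eqref{eq:main}, in any Hilbert space. It also shows that $N=O(\mu\rho)$ under \eqref{eq:sm} if the root is unique. The larger exponents in $\NSM$ are thus the price of the non-uniqueness that submonotonicity allows.
\item Section~\ref{sec:lower} proves the lower bounds. The examples are finite-dimensional, with the dimension allowed to grow with $\mu$ and $\rho$.
\item Section~\ref{sec:pd} attains the second bound in \eqref{eq:main} with the primal-dual proximal splitting (PDPS) of \cite{cp}, applied to a polyhedral function under linear equality constraints. Here $\theta=\sqrt{\tau\sigma}\norm K\in(0,1)$ is fixed, $\mu\ge2/\theta$, and the constant depends on $\theta$.
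\end{itemize}
Notation and standard facts are collected in Section~\ref{sec:notation}.

Local linear rates under subregularity or submonotonicity can be found in \cite{leventhal,lfp,valkonen,cv}. The length of the preceding phase has been studied as an identification time, by Lu and Yang \cite{luyang} for the PDPS on linear programs, and by D\'iaz, Izquierdo Lehmann, Lu and Yang \cite{diaz} for several methods, including \eqref{eq:pp}, on convex programs. These works combine a local modulus with the $O(k^{-1/2})$ decay of the residual, and obtain bounds of the form $\mu^2\rho^2$. Their moduli are defined through reduced optimality systems, so they are not literally our $\mu$. The same reasoning under \eqref{eq:sr} gives $N\le9\mu^2\rho^2$; see Remark~\ref{rem:usual}. Bounds logarithmic in $\rho$ are known in terms of global constants \cite{diaz,finite}. We do not know of an earlier improvement of $\mu^2\rho^2$ under \eqref{eq:sr} alone, or of a lower bound superlinear in $\rho$.

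The residual estimate itself is sharp, by a planar rotation \cite{guyang}. In our setting rotations only account for the term $\mu^2\log\rho$. For the other terms we use helices in Hilbert space, which go back to Kolmogorov \cite{kolmogorov} and to von Neumann and Schoenberg \cite{vns}. Prescribing part of a graph and then extending it is a standard device of performance estimation \cite{ryu,guyang}. The passage from a monotone set to a convex function in Section~\ref{sec:pd} is modelled on the Fitzpatrick function \cite{fitzpatrick} and its use for extending resolvents \cite{bauschke}.

\section{Notation}\label{sec:notation}

We write $\norm u_M^2:=\ip{Mu}u$, and $\dist_M$ for the corresponding distance. Further, $\B(u,r)$ is a closed ball, $\Pi_S$ the projection onto $S$, and $\delta_Z$ the $\{0,\infty\}$-valued indicator function of $Z$. Unless stated otherwise, $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

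For the inner product $\ip{M\cdot}{\cdot}$, the map $M^{-1}H$ is maximal monotone, and \eqref{eq:pp}, \eqref{eq:sm} and \eqref{eq:sr} turn into their versions with the identity preconditioner. We therefore \emph{take $M=I$ until Section~\ref{sec:pd}}. Put
\[
 w^k:=u^{k-1}-u^k\in H(u^k),\qquad\eta_k:=\norm{w^k},\qquad d_k:=\dist(u^k,S).
\]
For $u^*\in S$ and $k\ge1$, monotonicity gives $\ip{w^k}{u^k-u^*}\ge0$, and we have
\begin{align}
 \norm{u^{k-1}-u^*}^2&=\norm{u^k-u^*}^2+2\ip{w^k}{u^k-u^*}+\eta_k^2,\label{eq:fejer}\\
 \norm{w^{k+1}-w^k}^2&\le\eta_k^2-\eta_{k+1}^2.\label{eq:firm}
\end{align}
The second line is the firm nonexpansivity of the resolvent. In particular, $\norm{u^k-u^*}$ and $\eta_k$ are non-increasing in $k$. So is $\norm{u^k-u^{k+L}}$ for each $L\ge1$. Taking $u^*=\hu$ and $u^*=\Pi_Su^k$, respectively, we get
\begin{equation}\label{eq:basic}
 \eta_k\le\norm{u^0-\hu}/\sqrt k\qquad\text{and}\qquad\norm{u^k-\hu}\le2d_k .
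\end{equation}
We quote two results from \cite{bc}. First, $\Pi_Su^k\to\hu$ in norm \cite[Section 5.1]{bc}. Second, a monotone operator with non-empty graph has a maximal monotone extension whose domain lies in the closed convex hull of the original domain \cite[Section 21.2]{bc}.

\section{Upper bounds on the entry time}\label{sec:upper}

In this section we assume $\mu\ge1$, $\rho\ge2$, and \eqref{eq:init}. The idea is that the iterates must still move quickly when they enter $\UU$, and hence at all earlier times. Regularity near $\hu$ forces this motion to reduce the distance to $\hu$ by a definite amount.

\subsection{Regularity seen from outside the neighbourhood}

\begin{lemma}\label{lem:radial}
Let $u^*\in S$, $w\in H(u)$, and $0<r<\norm{u-u^*}$. Put $t:=r/\norm{u-u^*}$ and $z:=u^*+t(u-u^*)$. If the inequality in \eqref{eq:sr} holds on $\B(u^*,r)$, then
\[
 \dist^2(z,S)\le8\mu t\ip w{u-u^*}+4\mu^2t^2\norm w^2 .
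\]
If the inequality in \eqref{eq:sm} holds on $\B(u^*,r)$, then $\dist^2(z,S)\le\mu t\ip w{u-u^*}$.
\end{lemma}

\begin{proof}
We may take $u^*=0$. Given $\lambda>0$, write $z=v+\lambda h$ with $h\in H(v)$. Then $\norm v\le r$, and
\[
 u-v=(1-t)u+\lambda h=t^{-1}\bigl((1-t)v+\lambda h\bigr).
\]
We insert these expressions into $\ip h{u-v}\le\ip w{u-v}$, multiply by $t$, and apply Young's inequality to $t\ip wh$. This yields
\begin{equation}\label{eq:radial}
 (1-t)\ip hv+\tfrac\lambda2\norm h^2\le t(1-t)\ip wu+\tfrac\lambda2t^2\norm w^2 .
\end{equation}
Both inner products are non-negative. Under \eqref{eq:sr}, take $\lambda=\mu$. Then $\dist(z,S)\le\dist(v,S)+\mu\norm h\le2\mu\norm h$, and \eqref{eq:radial} gives the claim. Under \eqref{eq:sm}, we have $\dist^2(v,S)\le\mu\ip hv$. By \eqref{eq:radial}, $\norm{z-v}^2=\lambda^2\norm h^2\to0$ as $\lambda\to0$, so the claim follows in the limit.
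\end{proof}

\begin{lemma}\label{lem:speed}
Under \eqref{eq:sr}, $N$ is finite, and $\eta_k>\eps/(3\mu)$ for $1\le k\le N$. Under \eqref{eq:sm}, also $\norm{u^k-u^{k+L}}\ge\eps/2$ for $L=\lceil3\mu\rceil$ and $0\le k<N$.
\end{lemma}

\begin{proof}
If $N=\infty$, then $d_k>\eps/2$ for all $k$ by \eqref{eq:basic}. For large $k$ we have $\B(\Pi_Su^k,\eps/2)\subset\UU$. We apply Lemma~\ref{lem:radial} to this ball and $(u,w)=(u^k,w^k)$. Since $\dist(z,S)=\eps/2$, we get $\eps^2/4\le4\mu\eps\eta_k+4\mu^2\eta_k^2$. This contradicts $\eta_k\to0$.

Suppose now that $N\ge1$. By \eqref{eq:basic} and \eqref{eq:sr},
\[
 \eps<\norm{u^{N-1}-\hu}\le\eta_N+2d_N\le3\mu\eta_N .
\]
Under \eqref{eq:sm}, using \eqref{eq:fejer} with $u^*=\Pi_Su^{k-1}$, we obtain
\begin{equation}\label{eq:local-rate}
 d_{k-1}^2\ge(1+2/\mu)d_k^2\qquad(k\ge\max\{N,1\}).
\end{equation}
As $(1+2/\mu)^{L}\ge27$, it follows that $\norm{u^{N-1+L}-\hu}\le2d_{N-1+L}\le\frac12\norm{u^{N-1}-\hu}$. Hence $\norm{u^{N-1}-u^{N-1+L}}\ge\eps/2$. Both bounds extend to smaller indices, because the quantities are non-increasing.
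\end{proof}

\begin{remark}\label{rem:usual}
Lemma~\ref{lem:speed} and \eqref{eq:basic} give $N\le9\mu^2\rho^2$. To improve on this, we replace single steps by displacements over many steps.
\end{remark}

\subsection{Displacements over many steps}

In this subsection we translate and scale so that $\hu=0$ and $\eps=1$. We put $\iota:=1$ when assuming \eqref{eq:sr}, and $\iota:=0$ when assuming \eqref{eq:sm}.

\begin{lemma}\label{lem:chord}
For every $J\subset\{1,\dots,N-1\}$ and every integer $L\ge1$,
\[
 \sum_{j\in J}\norm{u^j-u^{j+L}}^2\le(2L+16\mu)\rho^3+16\iota\mu^2\sum_{j\in J}\eta_j^2 .
\]
\end{lemma}

\begin{proof}
Fix $j\in J$, and write
\[
 r:=\norm{u^j}\in(1,\rho],\qquad q:=u^j-u^{j+L},\qquad E_j:=\norm{u^j}^2-\norm{u^{j+L}}^2\ge0 .
\]
Let $u^*:=\Pi_S(u^j/r)$ and $\delta:=\norm{u^*-u^j/r}$. The inequality $\norm{u^{j+L}-u^*}\le\norm{u^j-u^*}$ says that $2\ip q{u^*}\le E_j$. On the other hand, $2\ip q{u^j}=\norm q^2+E_j$. Therefore $\norm q^2\le rE_j+2r\delta\norm q$, and so $\norm q^2\le2rE_j+4r^2\delta^2$. Lemma~\ref{lem:radial} on $\B(0,1)$ and \eqref{eq:fejer} give
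\[
 r^2\delta^2\le8\mu r\ip{w^j}{u^j}+4\iota\mu^2\eta_j^2
 \le4\mu\rho\bigl(\norm{u^{j-1}}^2-\norm{u^j}^2\bigr)+4\iota\mu^2\eta_j^2 .
\]
It remains to sum over $j$, telescope, and use $\sum_jE_j\le L\rho^2$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $\mu\ge1$ and $\rho\ge2$, and assume \eqref{eq:init}. Under \eqref{eq:sm} we have $N\lesssim\min\{\mu\rho^3,\mu^{4/3}\rho^2\}$. Under \eqref{eq:sr} we have $N\lesssim\mu^{4/3}\rho^2+\mu^2\log\rho$.
\end{theorem}

\begin{proof}
Under \eqref{eq:sm}, Lemmas~\ref{lem:speed} and~\ref{lem:chord} with $L=\lceil3\mu\rceil\le4\mu$ give
\begin{equation}\label{eq:cubic}
 N\le1+96\mu\rho^3 .
\end{equation}

For the other bounds, fix $0<\eta<\rho$. Let $J$ be the set of $j\in\{1,\dots,N-1\}$ with $\eta<\eta_j\le2\eta$, and let $n:=|J|$. We claim that
\begin{equation}\label{eq:level}
 n\lesssim\rho^2\eta^{-4/3}+\mu^{1/2}\rho^{3/2}\eta^{-1}+\iota\mu^2 .
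\end{equation}
The first term is at least one, so we may assume $n\ge16$. Take $L:=\lfloor\sqrt n/4\rfloor\ge\sqrt n/8$. By \eqref{eq:firm} and the Cauchy--Schwarz inequality, $\norm{w^{j+i}-w^j}^2\le L(\eta_j^2-\eta_{j+L}^2)$ for $1\le i\le L$. Since $u^j-u^{j+L}=\sum_{i=1}^Lw^{j+i}$, this implies
\[
 L^2\eta_j^2\le2\norm{u^j-u^{j+L}}^2+2L^3(\eta_j^2-\eta_{j+L}^2).
\]
We have $\sum_{j\in J}(\eta_j^2-\eta_{j+L}^2)\le4L\eta^2$ and $8L^2\le n/2$. Hence $\sum_{j\in J}\norm{u^j-u^{j+L}}^2\ge L^2\eta^2n/4$. Lemma~\ref{lem:chord} now gives
\[
 \eta^2n^2\lesssim\sqrt n\,\rho^3+\mu\rho^3+\iota\mu^2\eta^2n ,
\]
which proves \eqref{eq:level}.

By Lemma~\ref{lem:speed} and \eqref{eq:basic}, the levels $\eta=2^i/(3\mu)<\rho$ with $i\ge0$ cover $\{1,\dots,N-1\}$. Summed over these levels, the first two terms of \eqref{eq:level} contribute $O(\mu^{4/3}\rho^2+(\mu\rho)^{3/2})$. If $\mu\le\rho^3$, then $(\mu\rho)^{3/2}\le\mu^{4/3}\rho^2$. If $\mu\ge\rho^3$, then $\mu\rho^3\le\mu^{4/3}\rho^2$. Together with \eqref{eq:cubic}, this settles the case \eqref{eq:sm}.

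Under \eqref{eq:sr}, we count the indices $j<\mu^2$ separately. The others satisfy $\eta_j\le\rho/\mu$ by \eqref{eq:basic}, so they lie in $O(\log\rho)$ levels. Thus $N\lesssim\mu^{4/3}\rho^2+(\mu\rho)^{3/2}+\mu^2\log\rho$. The middle term equals $(\mu^{4/3}\rho^2)^{3/4}(\mu^2)^{1/4}$ and can be dropped.
\end{proof}

For comparison, regularity around the whole of $S$ gives a linear bound.

\begin{proposition}\label{prop:tube}
Suppose the inequality in \eqref{eq:sm} holds whenever $\dist(u,S)\le\eps$. Then $N\le1+2\mu\rho$. In particular, this is the case under \eqref{eq:sm} if $S=\{\hu\}$.
\end{proposition}

\begin{proof}
Let $1\le k<N$, so that $d_k>\eps/2$. Put $\nu:=(u^k-\Pi_Su^k)/d_k$. Lemma~\ref{lem:radial} on $\B(\Pi_Su^k,\eps/2)$ gives $\ip{w^k}\nu\ge\eps/(2\mu)$. As $S$ is convex, $d_{k-1}\ge\ip{u^{k-1}-\Pi_Su^k}\nu\ge d_k+\eps/(2\mu)$. We sum this and use $d_0\le\rho\eps$.
\end{proof}

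\section{Lower bounds on the entry time}\label{sec:lower}

We construct the orbit backwards, as a curve $v(t)$, where $t$ counts the steps that remain. The curve has nearly constant speed, but for large $t$ its distance to the origin grows only like $t^{1/3}$. The set of roots will essentially be a small piece of the cone spanned by the curve. The exponent $1/3$ is the slowest power growth that \eqref{eq:cubic} permits.

\subsection{Two helices}

Fix once and for all a smooth even function $\varphi\ge0$ that is non-increasing on $[0,\infty)$, is supported in $[-\frac12,\frac12]$, and has $\norm\varphi_{L^2}=1$. For $\ell>0$, put
\[
 f(t):=\ell^{-1/2}\varphi((\cdot-t)/\ell)\in L^2(\R),\qquad
 \kappa(t):=\ip{f(t)}{f(0)}=(\varphi*\varphi)(t/\ell).
\]
Then $\ip{f(t)}{f(t')}=\kappa(t-t')$, and $\norm{f^{(j)}(t)}\asymp\ell^{-j}$ for $0\le j\le3$. The function $\kappa$ is even and vanishes on $[\ell,\infty)$, and $|\kappa''|\lesssim\ell^{-2}$. It is non-increasing on $[0,\infty)$, because $\varphi$ is a mixture of characteristic functions of centred intervals. Since $(\varphi*\varphi)''(0)<0$, there is an absolute constant $c_0\in(0,1)$ such that
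\begin{equation}\label{eq:kappa}
 -\kappa'(t)\gtrsim t/\ell^2\quad(0\le t\le c_0\ell),
 \qquad\text{and hence}\qquad
 1-\kappa(t)\gtrsim\min\{1,t^2/\ell^2\}\quad(t\in\R).
\end{equation}
The helix $f$ supplies the speed. The next one supplies the growth.

\begin{lemma}\label{lem:helix}
Let $0<\ell\le m$. There are a smooth curve $\xi$ in a Hilbert space and an even function $g$, with $\xi(0)=0$ and $\norm{\xi(t)-\xi(t')}^2=g(t-t')$, such that:
\begin{enumerate}[label=(\roman*),nosep]
\item $0\le g'(t)\le1/m$ and $g(t)\le(t/m)^{2/3}$ for $t\ge0$, and $g$ is concave on $[\ell,\infty)$;
\item $g'(t)\gtrsim m^{-1}(1+t/m)^{-1/3}$ for $t\ge c_0\ell$;
\item $\norm{\xi^{(j)}(t)}\lesssim(\ell/m)^{1/2}\ell^{-j}$ for $j=1,2,3$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $g_0(t):=(1+|t|/m)^{2/3}-1$ is concave on $[0,\infty)$, and
\[
 g_0(t)=\int_0^\infty\min\{|t|,a\}\,|g_0''(a)|\,da .
\]
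In $L^2(\R\times(0,\infty);\frac12|g_0''(a)|\,dx\,da)$, define $B(t)(x,a):=1_{[t,t+a]}(x)-1_{[0,a]}(x)$. Then $\norm{B(t)-B(t')}^2=g_0(t-t')$. Let $\chi$ be the probability density proportional to $\varphi(\cdot/\ell)$, let $\omega:=\chi*\chi$, and set
\[
 \xi(t):=\int\chi(\zeta)\bigl(B(t+\zeta)-B(\zeta)\bigr)\,d\zeta .
\]
Polarisation gives the distance formula with $g=\omega*g_0-(\omega*g_0)(0)$. The triangle inequality gives $g(t)\le g_0(t)\le(t/m)^{2/3}$ for $t\ge0$. As $\omega$ is supported in $[-\ell,\ell]$, the function $g$ is concave on $[\ell,\infty)$. For $t\ge0$,
\[
 g'(t)=\int_0^{t+\ell}g_0'(\zeta)\bigl(\omega(t-\zeta)-\omega(t+\zeta)\bigr)\,d\zeta .
\]
The bracket is non-negative, and its integral is $\int_{-t}^t\omega$. This is at most one, and is $\gtrsim1$ for $t\ge c_0\ell$. Since $g_0'(t+\ell)\le g_0'(\zeta)\le1/m$ in the integral, we obtain (i) and (ii). Finally,
\[
 \xi^{(j)}(t)=(-1)^j\int\chi^{(j)}(\zeta)\bigl(B(t+\zeta)-B(t)\bigr)\,d\zeta ,
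\]
and $g_0(\ell)\le\ell/m$, which gives (iii).
\end{proof}

\subsection{An orbit and a set of roots}

Let $A$ be a large constant. Hidden constants do not depend on $A$ until we fix it. For $\mu\ge1$ and $\rho\ge A^3$, set
\[
 \ell:=\max\{A^2\mu,\ \mu^{2/3}\rho/A\},\qquad m:=\frac{\ell^2}{A\mu},\qquad n:=\frac{\mu^2\rho^3}{A^4\ell}.
\]
Using $\ell\le\mu\rho/A$, one checks that
\begin{equation}\label{eq:par}
 A\ell\le m\le n\le\frac{\ell^2}A,\qquad
 \Bigl(\frac nm\Bigr)^{1/3}=\frac{\mu\rho}{A\ell},\qquad
 n=\min\Bigl\{\frac{\mu\rho^3}{A^6},\frac{\mu^{4/3}\rho^2}{A^3}\Bigr\}.
\end{equation}
Let $i_0:=\lceil A^{1/2}\mu\rceil$, $i_1:=\lfloor n\rfloor$, and $\II:=\{i_0,\dots,i_1\}$. For large $A$ we have $i_0+1\le\ell$.

\begin{lemma}\label{lem:data}
Let $A$ be sufficiently large. There exist a Euclidean space $V$, a unit vector $e\in V$, a polytope $P\subset e^\perp$ containing $0$, numbers $\lambda\asymp1/\ell$ and $\eps_0\asymp A\mu/\ell$, and points $v_{i_0},\dots,v_{i_1+1}\in V$ with the following properties. Write $w_i:=v_{i+1}-v_i$ and $Z:=\conv(P\cup\{v_i\}_{i\in\II})$. Then, for $i,j\in\II$ and $p\in P$:
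\begin{enumerate}[label=(\roman*),itemsep=2pt]
\item $\ip e{v_i}>0$, and $z-\ip eze\in P$ for every $z\in Z\cap\B(0,\eps_0)$;
\item $\ip{w_i-w_j}{v_i-v_j}\gtrsim A^{1/2}\ell^{-3}\norm{v_i-v_j}$;
\item $\ip{w_i-\lambda e}{v_i-p}\gtrsim A^{1/2}\ell^{-3}\norm{v_i-p}$;
\item $\norm{w_i}\lesssim1/\ell$, and $\norm{w_{i+1}-2w_i+w_{i-1}}\lesssim\ell^{-3}$ if $i_0<i<i_1$;
\item $\norm{v_{i_0}}\lesssim A^{-1/2}\eps_0$ and $\norm{v_i}\lesssim\mu\rho/(A\ell)$, while $\norm{v_i}\ge1>\eps_0$ if $i\ge\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: the curve.} For $0\le t\le n+1$, put $\alpha(t):=1+t/n\in[1,3]$ and
\[
 v(t):=\bigl(\alpha(t)f(t)-f(0),\ \xi(t)\bigr),\qquad
 e:=\frac{(f'(0),0)}{\norm{f'(0)}},\qquad\lambda:=\frac{\norm{f'(0)}}6 .
\]
For now let $v_i:=v(i)$, and let $V$ be the span of $e$ and these points. We have $v(0)=0$ and $\norm{v^{(j)}}\lesssim\ell^{-j}$ for $j=1,2,3$, which gives (iv). Moreover,
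\begin{align}
 \norm{v(t)-v(t')}^2&=2\alpha(t)\alpha(t')\bigl(1-\kappa(t-t')\bigr)+(t-t')^2/n^2+g(t-t'),\label{eq:chord}\\
 \lambda\ip e{v(t)}&=-\alpha(t)\kappa'(t)/6\in[0,-\kappa'(t)/2].\label{eq:height}
\end{align}
We take $\eps_0:=c_1\ell/m=c_1A\mu/\ell$, where the absolute constant $c_1\in(0,1)$ is fixed in Step~5. Then (v) follows from $\norm{v_{i_0}}\lesssim i_0/\ell$, from \eqref{eq:chord} with $t'=0$, and from \eqref{eq:par}.

\emph{Step 2: monotonicity along the curve.} Let $T:=|i-j|\ge1$. We have
\[
 2\ip{w_i-w_j}{v_i-v_j}=\norm{v_{i+1}-v_{j+1}}^2-\norm{v_i-v_j}^2-\norm{w_i-w_j}^2 .
\]
By \eqref{eq:chord}, the difference of the first two terms is at least $4(1-\kappa(T))/n$. By \eqref{eq:kappa} and \eqref{eq:par}, this is $\gtrsim A\ell^{-2}\min\{1,T^2/\ell^2\}$. The derivative bounds give $\norm{w_i-w_j}^2\lesssim\ell^{-2}\min\{1,T^2/\ell^2\}$, which is absorbed for large $A$. Since $1\le T\le\ell^2$, we also have $\norm{v_i-v_j}\lesssim T/\ell\le\ell\min\{1,T^2/\ell^2\}$. This proves (ii).

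\emph{Step 3: progress towards the origin.} Define
\[
 \beta_i:=\begin{cases}i/\ell^2,&i\le c_0\ell,\\ m^{-1}(1+i/m)^{-1/3},&i>c_0\ell.\end{cases}
\]
Then $\beta_i\gtrsim A^{1/2}\ell^{-2}$ for $i\in\II$. In the first case this follows from $i\ge i_0$, and in the second from $\beta_i\ge1/(2n)$. By \eqref{eq:chord},
\begin{align*}
 2\ip{w_i}{v_i}&=\norm{v_{i+1}}^2-\norm{v_i}^2-\norm{w_i}^2\\
 &\ge2\bigl(\kappa(i)-\kappa(i+1)\bigr)+g(i+1)-g(i)-O(\ell^{-2}).
\end{align*}
We use \eqref{eq:height} and $|\kappa''|\lesssim\ell^{-2}$, followed by \eqref{eq:kappa} and Lemma~\ref{lem:helix}. For large $A$ this gives
\begin{equation}\label{eq:gain}
 \ip{w_i-\lambda e}{v_i}\ge\tfrac12\bigl(-\kappa'(i)+g(i+1)-g(i)\bigr)-O(\ell^{-2})\gtrsim\beta_i .
\end{equation}

\emph{Step 4: the steps against the cone.} Let $\CC\subset e^\perp$ be the convex cone generated by the vectors $q_j:=v_j-\ip e{v_j}e$, $j\in\II$. We claim that
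\begin{equation}\label{eq:loss}
 \ip{w_i}p\lesssim(m/\ell)\beta_i\norm p\qquad(i\in\II,\ p\in\CC).
\end{equation}
Suppose first that $i\le c_0\ell$. Differentiating $v$, and using Lemma~\ref{lem:helix}\,(iii) and $1/n\le1/(A\ell)$, we find
\[
 \norm{w_i-(f'(0),0)}\lesssim i/\ell^2+A^{-1/2}/\ell\lesssim(m/\ell)\beta_i .
\]
The last step uses $i\ge A^{1/2}\mu=A^{-1/2}\ell^2/m$. Since $p\perp e$, this gives \eqref{eq:loss}. If $c_0\ell<i\le m$, then $(m/\ell)\beta_i\asymp1/\ell$, and (iv) suffices.

Suppose finally that $i>m$. Then $w_i\perp e$ by \eqref{eq:height}. From $2\ip{\xi(t)}{\xi(j)}=g(t)+g(j)-g(t-j)$, we obtain $\ip{\xi(i)}{\xi(j)}\ge\frac12g(\min\{i,j\})\ge0$, as well as
\begin{multline*}
 \ip{w_i}{q_j}=\ip{\alpha(i+1)f(i+1)-\alpha(i)f(i)}{\alpha(j)f(j)-f(0)}\\
 +\frac12\int_i^{i+1}\bigl(g'(t)-g'(t-j)\bigr)\,dt .
\end{multline*}
If $j\le i/2$, then $i-j\ge\ell$. The first term then vanishes, and the second is non-positive by concavity. If $j>i/2$, both terms are $O(1/\ell)$, while
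\[
 \ip{\xi(i)}{\xi(j)}\ge\tfrac12g(i/2)\gtrsim(i/m)^{2/3}
\]
by integrating Lemma~\ref{lem:helix}\,(ii) over $[i/4,i/2]$. In either case, for an absolute constant $C$,
\[
 \ip{w_i}{q_j}\le C\ell^{-1}(i/m)^{-2/3}\ip{(0,\xi(i))}{q_j}.
\]
This inequality is linear in $q_j$, so it extends to all $p\in\CC$. Since $\norm{\xi(i)}\le(i/m)^{1/3}$, we obtain \eqref{eq:loss}.

\emph{Step 5: the polytope.} Let $P$ be the intersection of $\CC$ with a polytope that lies between $\B(0,\eps_0)$ and $\B(0,2\eps_0)$ in $V$. By \eqref{eq:loss}, $\ip{w_i}p\lesssim c_1\beta_i$ on $P$. We fix $c_1$ so small that \eqref{eq:gain} yields
\[
 \ip{w_i-\lambda e}{v_i-p}\gtrsim\beta_i\gtrsim A^{1/2}\ell^{-2}\qquad(i\in\II,\ p\in P).
\]
Now translate all the $v_i$ by the same small positive multiple of $e$. This makes $\ip e{v_i}>0$ and leaves $w_i$, $q_i$ and $v_i-v_j$ unchanged. A sufficiently small translation preserves (v) and the last display. As $\norm{v_i-p}\lesssim n/\ell\le\ell$, we get (iii). Finally, if $z\in Z\cap\B(0,\eps_0)$, then $z-\ip eze\in\CC\cap\B(0,\eps_0)\subset P$, which is (i).
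\end{proof}

\subsection{Sharpness of the estimates}

\begin{theorem}\label{thm:lower}
For all $\mu\ge1$ and $\rho\ge2$, there are a maximal monotone $H$ on a Euclidean space, an initial point $u^0$, and a radius $\eps>0$, such that \eqref{eq:sm} and \eqref{eq:init} hold with $M=I$, and
\[
 N\gtrsim\min\{\mu\rho^3,\mu^{4/3}\rho^2\}.
\]
\end{theorem}

\begin{proof}
Suppose first that $\rho\ge A^3$, and take the data of Lemma~\ref{lem:data}. By (i)--(iii) and $P\subset e^\perp$, the set
\[
 \{(v_i,w_i)\mid i\in\II\}\cup\bigl(P\times\{0,\lambda e\}\bigr)
\]
is monotone. Let $H$ be a maximal monotone extension with domain in $Z$. Monotonicity against $(p,\lambda e)$ gives
\begin{equation}\label{eq:sharp}
 \ip w{u-p}\ge\lambda\ip eu\qquad(w\in H(u),\ p\in P).
\end{equation}
Every root therefore lies in $Z$ and satisfies $\ip eu\le0$. By (i), such a point is in $P$. Hence $S=P$.

Take $u^0:=v_{i_1}$. Since $v_{i+1}\in v_i+H(v_i)$, we have $u^k=v_{i_1-k}$ for $k\le i_1-i_0$. As $0\in S$, the limit satisfies $\norm\hu\le\norm{v_{i_0}}\lesssim A^{-1/2}\eps_0$. Put $\eps:=\mu\lambda\asymp\eps_0/A$. By (v), $\norm{u^0-\hu}\le2\norm{u^0}\lesssim\rho\eps/A$. We now fix the absolute constant $A$ so large that \eqref{eq:init} holds and $\UU\subset\B(0,\eps_0)$.

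Let $u\in\UU$ and $w\in H(u)$. Then $\dist(u,S)\le\eps$, and $\dist(u,S)\le\ip eu$ by (i). So \eqref{eq:sharp} gives
\[
 \mu\ip w{u-p}\ge\eps\ip eu\ge\dist^2(u,S)\qquad(p\in S),
\]
which is \eqref{eq:sm}. By (v), $v_i\notin\UU$ for $i\ge\ell$. Thus $N\ge n-\ell-1\ge n/2$, and \eqref{eq:par} gives the claim.

If $2\le\rho<A^3$, take $H(u)=u/\mu$ on $\R$, with $\eps=1$ and $u^0=\rho$. Then $N\ge\mu\log2\ge A^{-9}\mu\rho^3\log2$.
\end{proof}

\begin{corollary}\label{cor:main}
Both relations in \eqref{eq:main} hold for all $\mu\ge1$ and $\rho\ge2$.
\end{corollary}

\begin{proof}
By Theorems~\ref{thm:upper} and~\ref{thm:lower}, only the lower bound on $\NSR$ remains. The rotation $H(u_1,u_2)=(u_2,-u_1)/\mu$ satisfies \eqref{eq:sr}, and $\norm{u^k}^2=(1+\mu^{-2})^{-k}\norm{u^0}^2$. Hence $\NSR\ge2\mu^2\log\rho$. This exceeds $\mu^{4/3}\rho^2$ if $\mu\ge\rho^3$. Otherwise $\NSR\ge\NSM\gtrsim\mu^{4/3}\rho^2$.
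\end{proof}

\begin{remark}[The constant in a global linear rate]
Under \eqref{eq:sm}, it follows from \eqref{eq:local-rate} that $d_k^2\le C(1+2/\mu)^{-k}d_0^2$ for all $k$, with $C=(1+2/\mu)^N$. If $N\ge1$, then $d_{N-1}>\eps/2$, so any valid $C$ is at least $(1+2/\mu)^{N-1}/(4\rho^2)$. For $\rho$ above an absolute threshold, the best constant that depends only on $\mu$ and $\rho$ therefore satisfies $\log C\asymp\min\{\rho^3,\mu^{1/3}\rho^2\}$.
\end{remark}

\section{Primal-dual methods}\label{sec:pd}

The operator in Theorem~\ref{thm:lower} is an abstract extension. We now show that, under subregularity, equally long entry times occur for explicit convex optimisation problems.

\subsection{The setting}

Let $G$ and $F^*$ be convex, proper and lower semicontinuous, and let $K$ be bounded and linear. For the problem $\min_x\max_yG(x)+\ip{Kx}y-F^*(y)$, the PDPS with constant step lengths $\tau$ and $\sigma$ can be rescaled to have $\tau=\sigma=1$. It then reads
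\[
 x^{k+1}=(I+\partial G)^{-1}(x^k-K^*y^k),\qquad
 y^{k+1}=(I+\partial F^*)^{-1}\bigl(y^k+K(2x^{k+1}-x^k)\bigr).
\]
As observed in \cite{heyuan}, this is \eqref{eq:pp} for $u=(x,y)$ and
\[
 H(u)=\begin{pmatrix}\partial G(x)+K^*y\\\partial F^*(y)-Kx\end{pmatrix},\qquad
 M=\begin{pmatrix}I&-K^*\\-K&I\end{pmatrix}.
\]
We fix $\theta:=\norm K\in(0,1)$. Then $(1-\theta)I\le M\le2I$, and Theorem~\ref{thm:upper} applies. \emph{In this section hidden constants may depend on $\theta$.}

\begin{example}[A bilinear problem]\label{ex:bilinear}
Let $\mu\ge2/\theta$ and $\rho\ge2$. On $\R^2$, take $G=F^*=0$ and $K=\operatorname{diag}(\theta,2/\mu)$. Then \eqref{eq:sr} holds on every ball, and some $u^0$ with \eqref{eq:init} has $N\gtrsim\mu^2\log\rho$.
\end{example}

\begin{proof}[Verification]
Here $S=\{0\}$, and $\norm u_M\le\sqrt2\norm u\le\mu\norm{H(u)}/\sqrt2\le\mu\norm{H(u)}_{M^{-1}}$. Take $\norm{u^0}_M=\rho\eps$, with the first coordinates of $x^0$ and $y^0$ equal to zero. They remain zero, and $H$ is skew, so
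\[
 \norm{u^k}_M^2-\norm{u^{k+1}}_M^2=\norm{H(u^{k+1})}_{M^{-1}}^2\lesssim\mu^{-2}\norm{u^{k+1}}_M^2 .\qedhere
\]
\end{proof}

\subsection{A slow polyhedral problem}

\begin{theorem}\label{thm:pdps}
Let $\theta\in(0,1)$, $\mu\ge2/\theta$, and $\rho\ge2$. There are a proper polyhedral convex function $G$ on a Euclidean space, a matrix $K$ with $\norm K=\theta$, an initial point $u^0$, and a radius $\eps>0$ with the following property. The PDPS with $\tau=\sigma=1$ for $\min\{G(x)\mid Kx=0\}$, that is, with $F^*=0$, satisfies \eqref{eq:sr} and \eqref{eq:init}, and
\[
 N\ge c_\theta\bigl(\mu^{4/3}\rho^2+\mu^2\log\rho\bigr),
\]
where $c_\theta>0$ depends only on $\theta$.
\end{theorem}

\begin{proof}
We take $A$ large in terms of $\theta$. Example~\ref{ex:bilinear} gives the term $\mu^2\log\rho$, and proves the theorem if $\rho<A^3$ or $\mu\ge\rho^3$. In the remaining case, by \eqref{eq:par}, it suffices to obtain $N\ge n/2$ from the data of Lemma~\ref{lem:data}. Items (i)--(v) below refer to that lemma.

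\emph{Step 1: corrected steps.} Put $s_i:=w_i$ for $i\in\{i_1-1,i_1\}$, and define recursively
\begin{equation}\label{eq:filter}
 s_{i-1}:=\theta^2w_{i-1}+(1-\theta^2)(2s_i-s_{i+1})\qquad(i_0<i<i_1).
\end{equation}
The differences $D_i:=s_i-w_i$ start from zero and satisfy
\[
 D_{i-1}=(1-\theta^2)\bigl(2D_i-D_{i+1}-(w_{i+1}-2w_i+w_{i-1})\bigr).
\]
The characteristic polynomial $z^2-2(1-\theta^2)z+1-\theta^2$ has two complex roots of modulus $\sqrt{1-\theta^2}<1$. So (iv) implies $\norm{s_i-w_i}\lesssim\ell^{-3}$. For large $A$, it follows from (ii) and (iii) that
\begin{equation}\label{eq:perturbed}
 \ip{s_i-w_j}{v_i-v_j}\ge0\quad\text{and}\quad\ip{s_i-\lambda e}{v_i-p}\ge0\qquad(i,j\in\II,\ p\in P).
\end{equation}

\emph{Step 2: the problem.} On $V\times V$, define the polyhedral convex function
\[
 \Psi(a,b):=\delta_Z(b)+\max\Bigl\{\max_{i\in\II}\bigl(\ip{v_i}a+\ip{s_i}{b-v_i}\bigr),\ \max_{p\in P}\ip pa+\lambda\ip eb\Bigr\}.
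\]
For $x=(c,r)\in V\times V$, let $G(c,r):=\Psi^*(c,\theta r)$ and $K(c,r):=\theta r$. Then
\begin{equation}\label{eq:Hpd}
 H(c,r,y)=\{(a,\ \theta(b+y),\ -\theta r)\mid(c,\theta r)\in\partial\Psi(a,b)\}.
\end{equation}
Let $p,p'\in P$. By \eqref{eq:perturbed} and (i), $\Psi(\lambda e,p')=\Psi(0,p')=0$. Moreover, $\Psi(a,b)\ge\ip pa$ everywhere. Hence $(p,0)\in\partial\Psi(0,p')$, and so
\begin{equation}\label{eq:roots}
 P\times\{0\}\times(-P)\subset S .
\end{equation}
If $(c,s)\in\partial\Psi(a,b)$, then $b\in Z$. Also $c\in Z$, because the affine pieces of $\Psi$ have their $a$-gradients in $Z$. The subgradient inequality gives
\[
 0=\Psi(\lambda e,p')\ge\ip pa+\lambda\ip eb+\ip c{\lambda e-a}+\ip s{p'-b},
\]
which we rearrange as
\begin{equation}\label{eq:gap}
 \ip a{c-p}+\ip s{b-p'}\ge\lambda\bigl(\ip ec+\ip eb\bigr)\qquad(p,p'\in P).
\end{equation}

\emph{Step 3: the orbit.} At the point $(w_j,v_j)$, the piece with index $j$ attains the maximum in $\Psi$, by \eqref{eq:perturbed} and (iii). Thus $(v_j,s_j)\in\partial\Psi(w_j,v_j)$, that is,
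\[
 (w_j,\theta v_j)\in\partial G(x_j)\quad\text{for}\quad x_j:=(v_j,s_j/\theta)\qquad(j\in\II).
\]
For $i_0<i\le i_1$, put $y_i:=(s_i-s_{i-1})/\theta^2-v_{i-1}$. For $i_0<i<i_1$ we then have
\[
 x_{i+1}-K^*y_{i+1}-x_i=(w_i,\theta v_i)\quad\text{and}\quad y_i=y_{i+1}+K(2x_i-x_{i+1}),
\]
where the second identity is equivalent to \eqref{eq:filter}. So one PDPS step maps $(x_{i+1},y_{i+1})$ to $(x_i,y_i)$. We start from $u^0:=(x_{i_1},y_{i_1})$. Since $0\in S$, items (iv) and (v) give
\begin{gather*}
 \norm\hu_M\le\norm{(x_{i_0+1},y_{i_0+1})}_M\lesssim\norm{v_{i_0}}+1/\ell\lesssim A^{-1/2}\eps_0,\\
 \norm{u^0-\hu}_M\le2\norm{u^0}_M\lesssim\mu\rho/(A\ell).
\end{gather*}
Put $\eps:=\theta\mu\lambda/2\asymp\eps_0/A$. For large $A$, condition \eqref{eq:init} holds, $\lambda\le\eps_0/2$, and $\UU$ lies in the Euclidean ball $\B(0,\eps_0/2)$. By (v), $(x_i,y_i)\notin\UU$ for $i\ge\ell$. Hence $N\ge n/2$.

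\emph{Step 4: subregularity.} Let $u=(c,r,y)\in\UU$, and let $h=(a,\theta(b+y),-\theta r)\in H(u)$ be as in \eqref{eq:Hpd}. If $\norm h\ge\theta\lambda$, then $\mu\norm h_{M^{-1}}\ge\eps\ge\dist_M(u,S)$.

Otherwise $a$, $\theta r$ and $b+y$ all have norm less than $\lambda$. In particular, $b,c\in Z\cap\B(0,\eps_0)$. By (i), we may take $p=c-\ip ece$ and $p'=b-\ip ebe$ in \eqref{eq:gap}, with $s=\theta r$. This yields
\[
 (\lambda-\ip ae)\ip ec+(\lambda-\theta\ip re)\ip eb\le0 .
\]
Both coefficients are positive, and $\ip ec,\ip eb\ge0$. Therefore $\ip ec=\ip eb=0$, so $c,b\in P$. By \eqref{eq:roots}, $(c,0,-b)\in S$. Consequently
\[
 \dist^2(u,S)\le\norm r^2+\norm{y+b}^2\le\norm h^2/\theta^2 .
\]
Thus $\dist_M(u,S)\le(2/\theta)\norm h_{M^{-1}}\le\mu\norm h_{M^{-1}}$, which proves \eqref{eq:sr}.
\end{proof}

\section{Conclusions}

For maximal monotone operators and a fixed preconditioner, \eqref{eq:main} describes exactly how much regularity near the limit says about the time needed to reach the linear regime. Under subregularity, the usual bound $\mu^2\rho^2$ improves to $\mu^{4/3}\rho^2+\mu^2\log\rho$ and no further. Under strong submonotonicity with short steps ($\mu\ge\rho^3$), allowing non-unique roots changes the dependence on the initial distance from linear to cubic.

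Two questions remain open. The dimension of our examples is only bounded in terms of the entry time, and we do not know the worst case in a fixed dimension. Also, the problem in Theorem~\ref{thm:pdps} is only shown to be subregular, and its proximal map is not that of a linear program in standard form. We have not determined whether the PDPS attains the bound for \eqref{eq:sm}, or the bound for \eqref{eq:sr} on such programs.

\end{document}
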